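\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Ww}{\mathcal{W}}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the shape information in the span of dependent elliptical observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spatial sign frees shape estimation from the radial distribution. We show that, in high dimensions, the span of the sample also frees it from the location and from the dependence between the observations, at little cost. For jointly elliptical data in dimension $p$, the span of $m<p/2$ differences of observations separates any two shape matrices at least as well, in Bhattacharyya distance, as $m(p-m-1)/p$ independent normal observations of unknown scale. The two matrices are unrestricted, and the constant is optimal to within half an observation. We deduce a transfer theorem. Over every class of well-conditioned shape matrices, any accuracy in Frobenius norm that is attainable from independent normal data is also attainable from $n\le p$ jointly elliptical observations, up to constant factors in the error and the sample size. No moment, mixing or stationarity condition is needed.
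\end{abstract}

\section{Introduction}

Consider $n\ge2$ random vectors in dimension $p\ge3$ of the form
\begin{equation}\label{eq:model}
	X^{(i)} = \mu + A Y^{(i)}, \qquad 1\le i\le n,
\end{equation}
where $\mu\in\R^p$ and the non-singular $p\times p$ matrix $A$ are unknown. We call the sample \emph{jointly elliptical} if $(OY^{(1)},\ldots,OY^{(n)})$ has the same distribution as $(Y^{(1)},\ldots,Y^{(n)})$ for every orthogonal matrix $O$. Our only further assumption is general position: almost surely, any $\min(n,p+1)$ of the observations are affinely independent. The parameter of interest is the shape matrix $V=AA^\top$, which is defined up to scale. We write $\Ee_{n,p}(V)$ for the set of all such joint distributions with shape $V$.

This set contains every i.i.d.\ elliptical sample with shape $V$ and no atom at the center. It also contains the matrix normal distributions, $\mathrm{cov}(X^{(i)},X^{(j)})=\Psi_{ij}V$, with an arbitrary positive definite $n\times n$ matrix $\Psi$. Further members are obtained by passing i.i.d.\ elliptical innovations through any invertible linear filter with scalar coefficients. The filter may be unknown, or random and independent of the innovations. Thus random walks, long memory, unobserved clusters and stochastic volatility are all allowed, and no moment need exist. What the model does require is that the dependence acts in the same way in all directions.

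For i.i.d.\ data, a standard tool is the spatial sign covariance matrix (SSCM) $E\{s(X-\mu)s(X-\mu)^\top\}$, where $s(x)=x/|x|$. It does not depend on the radial distribution. \citet{DTV2016} prove that it determines the shape, give a one-dimensional integral for its eigenvalues, and recommend it for $p>n$, where robust affine equivariant estimators of scatter are not available \citep{Tyler2010}. Averaging signs, however, does not protect against dependence. If $Y^{(i)}=iZ^{(0)}+\varepsilon Z^{(i)}$ with independent standard normal vectors $Z^{(i)}$, then the sample SSCM of the pairwise differences tends to a random matrix of rank one as $\varepsilon\to0$, whatever the value of $n$.

We therefore take the sign of many observations at once. The matrix $s(x)s(x)^\top$ is the projection onto the line through $x$, and we replace this line by the subspace
\[
	L=\mathrm{span}\{X^{(2)}-X^{(1)},\ldots,X^{(m+1)}-X^{(1)}\},
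	\qquad m=\min\{n-1,\lfloor (p-1)/2\rfloor\}.
\]
For $m=1$ and i.i.d.\ data, the expected projection onto $L$ is the SSCM. In general, $A^{-1}L$ is an orthogonally invariant random subspace of dimension $m$, and hence uniformly distributed on the Grassmann manifold. So the distribution $G_V$ of $L$ is the same for all members of $\Ee_{n,p}(V)$. It is the distribution of the span of $m$ independent $N_p(0,V)$ vectors, and its density with respect to the uniform distribution is
\begin{equation}\label{eq:density}
	f_V(L)=\det(V)^{-m/2}\det(H^\top V^{-1}H)^{-p/2},
\end{equation}
where the columns of $H$ are an orthonormal basis of $L$. This is the matrix angular central Gaussian distribution of \citet{Chikuse1990}; see \citet{Tyler1987} for $m=1$.

The question is how much a single subspace can tell about $V$. We measure this by the Bhattacharyya distance
\[
	B(V,W)=-\log\int\sqrt{f_V f_W}.
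\]
Our benchmark is the same distance for one normal observation of unknown scale, that is, the distance between $N_p(0,V)$ and $N_p(0,cW)$ minimized over $c>0$. If $e^{a_1},\ldots,e^{a_p}$ are the eigenvalues of $V^{-1}W$, it equals
\begin{equation}\label{eq:b}
	b(V,W)=\frac12\,\min_{x\in\R}\,\sum_{i=1}^p\log\cosh\frac{a_i-x}{2}.
\end{equation}
For $k$ independent normal observations with a common unknown scale, the distance is $k\,b(V,W)$. In the next section we compare $B$ with $b$ and derive two general results on estimation. All proofs are in the Appendix.

\section{On the shape information in the span}

\begin{theorem}\label{th:info}
Let $1\le m<p/2$ and $N=m(p-m-1)/p$. For all positive definite $V$ and $W$,
\[
	N\,b(V,W)\ \le\ B(V,W)\ \le\ m\,b(V,W).
\]
The constant $m$ cannot be decreased, and $N$ cannot be replaced by $N+1/2$.
\end{theorem}

For $n\le (p+1)/2$ we have $N=(n-1)(1-n/p)$. Hence, when $n/p\to0$, not knowing the radial distribution and the dependence costs a vanishing fraction of the sample, uniformly over all pairs of shapes. For instance, the two error probabilities of the likelihood ratio test of $V$ against $W$ based on $L$ sum to at most $\exp\{-N b(V,W)\}$.

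The content of the theorem is the lower bound. It does not follow from a calculation of the Fisher information. The distribution $G_V$ is not a product measure, and in high dimensions even a good estimator is typically far from $V$ in the sense that $b$ is large. Because the bound holds globally, it lets us treat all structural models at once.

Let $\|\cdot\|$ be the Frobenius norm, and let $\Ss_\kappa$ be the set of positive definite $p\times p$ matrices with trace $p$ and condition number at most $\kappa$.

\begin{theorem}\label{th:transfer}
For every $\kappa\ge1$ there is a constant $C$, depending on $\kappa$ only, with the following property. Let $\Vv$ be any non-empty subset of $\Ss_\kappa$, and let $1\le k\le\min(n-1,p)/C$. Let $T$ be any estimator of $V$ based on $k$ independent $N_p(0,V)$ observations, and put
\[
	q(r)=\sup_{V\in\Vv}P_V(\|T-V\|>r).
\]
Then there is an estimator $\hat V=\hat V(L)$ with values in $\Vv$ such that
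\begin{equation}\label{eq:tail}
	\sup_{V\in\Vv}\ \sup_{F\in\Ee_{n,p}(V)}P_F(\|\hat V-V\|>Cr)\ \le\ 96\,q(r)^2
	\qquad\mbox{for all } r>0.
\end{equation}
Moreover, let $R^{\mathrm{iid}}_k(\Vv)$ be the minimax value of $E\|\hat V-V\|^2$ over $V\in\Vv$ for $k$ independent $N_p(0,V)$ observations, and let $R^{\mathrm{dep}}_n(\Vv)$ be its minimax value over $V\in\Vv$ and $F\in\Ee_{n,p}(V)$. Then
\begin{equation}\label{eq:minimax}
	R^{\mathrm{iid}}_{\min(n,p)}(\Vv)\ \le\ R^{\mathrm{dep}}_n(\Vv)\ \le\ 20\,C^2\,R^{\mathrm{iid}}_{k}(\Vv).
\end{equation}
\end{theorem}

No sparsity, convexity or entropy condition is imposed on $\Vv$. In the sense of (\ref{eq:minimax}), $n$ dependent observations are worth $\min(n,p)$ independent normal ones, up to constants, in every such model. We show in Section~\ref{sec:appl} that the bound on the condition number cannot be dropped from Theorem~\ref{th:transfer}. The next result needs no such bound and allows the model to be misspecified. It involves the Kullback--Leibler divergence of $N_p(0,V)$ from $N_p(0,cW)$, minimized over $c>0$:
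\[
	d(V,W)=\frac p2\log\frac{\trace(W^{-1}V)}{p}-\frac12\log\det(W^{-1}V).
\]

\begin{theorem}\label{th:oracle}
Let $\Ww$ be a finite set of positive definite matrices with positive weights $\pi(W)$ summing to at most one. Let $\hat V$ maximize $\pi(W)^2f_W(L)$ over $\Ww$. Then, for every positive definite $V$ and every $F\in\Ee_{n,p}(V)$,
\begin{equation}\label{eq:oracle}
	E_F\,b(V,\hat V)\ \le\ \frac{p}{p-m-1}\,\min_{W\in\Ww}\left\{\frac{d(V,W)}{2}+\frac{1}{m}\log\frac1{\pi(W)}\right\}.
\end{equation}
In particular, suppose $V$ is known to have condition number at most $\kappa$ and to lie in one of $M$ given linear spaces of symmetric matrices, each of dimension at most $D$. Then $\Ww$ and $\pi$ can be chosen such that
\begin{equation}\label{eq:linear}
	E_F\,b(V,\hat V)\ \le\ \{1+\log M+D\log(3\kappa p)\}/N.
\end{equation}
The same holds if $V^{-1}$, rather than $V$, is known to lie in one of the spaces.
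\end{theorem}

Apart from the factor $p/(p-m-1)$, inequality (\ref{eq:oracle}) has the form and the constants of the resolvability bound for $m$ independent observations \citep{BarronCover1991,Li1999}.

Our last result is the tool behind Theorem~\ref{th:info}. For $a\in\R^p$ and $\tau\in\R^m$ define
\[
	w_a(\tau)=\prod_{i=1}^p\prod_{j=1}^m\Big(\cosh\frac{\tau_j-a_i}{2}\Big)^{-1/2}\prod_{j<l}\sinh\frac{\tau_j-\tau_l}{2},
	\qquad
	J(a)=\int_{\tau_1>\cdots>\tau_m}w_a(\tau)\,d\tau .
\]

\begin{proposition}\label{prop:integral}
Let $1\le m<p/2$. Then $J$ is finite, and $B(V,W)=\log J(0)-\log J(a)$, where $e^{a_1},\ldots,e^{a_p}$ are the eigenvalues of $V^{-1}W$.
\end{proposition}

For $m=1$, the substitutions $x=e^{\tau}$ and $\lambda_i=e^{-a_i}$ lead to the kernel $\prod_i(1+\lambda_ix)^{-1/2}$ of \citet[Proposition~3]{DTV2016}. As there, the proof uses the freedom to choose the radial part. Integrals of this type are classical in the theory of hypergeometric functions of a matrix argument \citep{Herz1955,Muirhead1982}. To prove Theorem~\ref{th:info} we integrate by parts in $J$, as in the loop equations of random matrix theory \citep{Johansson1998}. The main step is to find, at each $a$, a direction in which $B$ and $b$ grow at rates that can be compared independently of $a$.

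\section{Applications}\label{sec:appl}

Theorem~\ref{th:transfer} turns a Frobenius risk bound for independent normal data into one for dependent, heavy-tailed data with unknown center. We give two examples, with $V\in\Ss_\kappa$ and $C+1\le n\le p$. If $|V_{ij}|\le M_0|i-j|^{-\alpha-1}$ for $i\ne j$, the tapering estimator of \citet{CZZ2010} has risk of order $p\,k^{-(2\alpha+1)/(2\alpha+2)}$. Hence a risk of order $p\,n^{-(2\alpha+1)/(2\alpha+2)}$ is attainable uniformly over $\Ee_{n,p}(V)$. If $V$ lies in a known linear space of dimension $D$, such as the Toeplitz matrices, then projecting the matrix of sample second moments onto this space gives risk at most $2\kappa^2D/k$. Hence the order $D/n$ is attainable. Bounds for sparse, graphical or Kronecker structures carry over in the same way. For ill-conditioned graphical models, with a known or an unknown graph, (\ref{eq:linear}) gives a bound in the affine invariant loss $b$ that depends only logarithmically on $\kappa$.

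Earlier work on high-dimensional covariance estimation from dependent data restricts the strength of the dependence. \citet{ChenXuWu2013} assume short-range dependence. \citet{ShuNan2019} allow long memory, with rates that deteriorate as the memory grows. Their models do not require the dependence to be the same in all directions, so they are not contained in ours. For the matrix normal model, which is contained in ours, \citet{Zhou2014} estimates sparse graphs from a single data matrix, and \citet{Hornstein2019} include an unknown mean. In the bounds of \citet{Zhou2014}, the role of the sample size is played by $(\trace\Psi)^2/\|\Psi\|^2$. For a random walk this quantity tends to $3/2$. The number $N$ in Theorem~\ref{th:info} does not involve $\Psi$ at all.

The reduction to a subspace is itself not new. \citet{AMR2008} study maximum likelihood estimation from many independent draws from $G_V$. \citet{Hoff2016}, with the roles of rows and columns interchanged, identifies the span as the maximal invariant in the matrix normal model and uses it for testing. He shows that no non-trivial invariant test is unbiased against all alternatives, and constructs tests for particular ones. Our results show that the same statistic, observed only once, is enough for estimation in Frobenius norm over any well-conditioned class, up to constants. We also note that $e^{-B}$ is a spherical function of the group $SL(p,\R)$. The classical two-sided estimates for such functions \citep{Anker1987} contain constants that depend on $p$, which prevents their use here.

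Not every problem can be transferred, as the averaging argument of \citet[Theorem~2]{Hoff2016} shows. Let $O$ be a uniformly distributed orthogonal matrix and, given $O$, let the observations be independent $N_p(0,O\Lambda O^\top)$. Their unconditional distribution belongs to $\Ee_{n,p}(I)$. So no test of sphericity that is valid on $\Ee_{n,p}(I)$ has power above its level against all rotations of $\Lambda$. The same construction shows that $C$ must depend on $\kappa$. Let $\Vv$ consist of $I$ and all rotations of $\Lambda=\eta I+(1-\eta)p\,e_1e_1^\top$, where $e_1$ is a unit vector. Under the joint law of $O$ and the data,
\[
	E\|\hat V-I\|^2+E\|\hat V-O\Lambda O^\top\|^2\ \ge\ \|\Lambda-I\|^2/2,
\]
so that $R_n^{\mathrm{dep}}(\Vv)\ge(1-\eta)^2p(p-1)/4$ for all $n$. On the other hand, $R_2^{\mathrm{iid}}(\Vv)\to0$ as $\eta\to0$ with $p$ fixed. To see this, estimate $V$ by $p\,s(X^{(1)})s(X^{(1)})^\top$ if the angle between the lines through the two observations is below $\eta^{1/4}$, and by $I$ otherwise.

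The estimators in Theorems~\ref{th:transfer} and~\ref{th:oracle} maximize a likelihood over a finite set that may be exponentially large. The theorems therefore describe what is statistically possible. We do not claim a fast algorithm for general $\Vv$, and we do not study contamination that falls outside model (\ref{eq:model}).

Finally, all our upper bounds on risks and error probabilities use only that $A^{-1}L$ is uniformly distributed. Taking this as the definition of the model gives a counterpart of the generalized elliptical family discussed by \citet{DTV2016}. In this larger model, with $n=m+1$, nothing beyond $L$ can be used in the worst case, since the sample might consist of the origin and a basis of $L$ that is a function of $L$ alone. There, $N$ is the exact number of independent normal observations that the sample is guaranteed to be worth in Bhattacharyya distance, to within one half.

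\appendix
\section{Proofs}

We repeatedly use that $G_V$ is the image of $N_p(0,cV)^{\otimes m}$ under the map that takes $m$ vectors to their span, for every $c>0$. By Jensen's inequality, passing to an image does not increase the Bhattacharyya distance, the Kullback--Leibler divergence, or a moment of order greater than one of the likelihood ratio. We refer to this as data processing.

\begin{proof}[Proof of Proposition~\ref{prop:integral}]
Both $|\sinh\{(\tau_j-\tau_l)/2\}|$ and $\cosh\{(\tau_j-\tau_l)/2\}$ are at most $e^{(|\tau_j|+|\tau_l|)/2}$. Hence, locally uniformly in $a$, the function $w_a$ and its first derivatives in $a$ and $\tau$ are bounded by a multiple of
\begin{equation}\label{eq:decay}
	\exp\Big\{-\Big(\frac p4-\frac{m-1}{2}\Big)\sum\nolimits_j|\tau_j|\Big\}.
\end{equation}
This is integrable, so $J$ is finite and continuously differentiable.

For non-singular $Q$, the bijection $L\mapsto QL$ maps $G_V$ to $G_{QVQ^\top}$ and preserves Bhattacharyya distances. We may thus assume $V=I$ and $W^{-1}=\Lambda=\diag(e^{-a_1},\ldots,e^{-a_p})$. By (\ref{eq:density}),
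\[
	e^{-B(V,W)}=\det(\Lambda)^{m/4}\,E\det(H^\top\Lambda H)^{-p/4},
\]
where $H$ is uniform on the $p\times m$ matrices with orthonormal columns. A standard normal $p\times m$ matrix $Z$ can be written as $Z=H(Z^\top Z)^{1/2}$ with $H$ uniform and independent of $Z^\top Z$. Therefore
\begin{equation}\label{eq:radial}
	e^{-B(V,W)}\,E\det(Z^\top Z)^{-p/4}=\det(\Lambda)^{m/4}\,E\det(Z^\top\Lambda Z)^{-p/4}.
\end{equation}
In the rest of this proof, $\propto$ means equality up to a positive finite factor that depends only on $m$ and $p$. Since $p/4>(m-1)/2$, the multivariate gamma integral \citep[Theorem~2.1.11]{Muirhead1982} gives, for positive definite $S$,
\[
	\det(S)^{-p/4}\propto\int e^{-\trace(SU)/2}\det(U)^{p/4-(m+1)/2}\,dU,
\]
where $U$ runs over the positive definite $m\times m$ matrices. The rows of $Z$ are independent, so $E\exp\{-\trace(Z^\top\Lambda ZU)/2\}=\prod_i\det(I+e^{-a_i}U)^{-1/2}$. By Tonelli's theorem, the right-hand side of (\ref{eq:radial}) is proportional to
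\[
	\int\prod_{i=1}^p\frac{\det(e^{-a_i}U)^{1/4}}{\det(I+e^{-a_i}U)^{1/2}}\ \det(U)^{-(m+1)/2}\,dU .
\]
Let $e^{\tau_1}>\cdots>e^{\tau_m}$ be the eigenvalues of $U$. The product in the integrand equals $\prod_{i,j}[2\cosh\{(\tau_j-a_i)/2\}]^{-1/2}$. After integrating out the eigenvectors \citep[Theorem~3.2.17]{Muirhead1982}, the measure $\det(U)^{-(m+1)/2}dU$ becomes a constant multiple of
\[
	\prod_j e^{-(m-1)\tau_j/2}\prod_{j<l}(e^{\tau_j}-e^{\tau_l})\,d\tau
	\ \propto\ \prod_{j<l}\sinh\frac{\tau_j-\tau_l}{2}\,d\tau .
\]
So the right-hand side of (\ref{eq:radial}) is proportional to $J(a)$. For $a=0$ it equals $E\det(Z^\top Z)^{-p/4}$, which is therefore finite. Dividing yields $e^{-B(V,W)}=J(a)/J(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:info}]
The upper bound follows by data processing, applied to $N_p(0,V)^{\otimes m}$ and $N_p(0,cW)^{\otimes m}$ with the minimizing $c$.

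For the lower bound we regard $B$ and $b$ as functions of $a\in\R^p$. Both are unchanged if a constant is added to all $a_i$. The minimizer $x_0$ in (\ref{eq:b}) is the unique solution of
\[
	\sum_{i=1}^p h_i=0,\qquad h_i=\tanh\frac{a_i-x_0}{2}.
\]
It depends smoothly on $a$ by the implicit function theorem, and so $\partial b/\partial a_i=h_i/4$. Let $E_a$ denote expectation under the density $w_a/J(a)$ on $\{\tau_1>\cdots>\tau_m\}$. By Proposition~\ref{prop:integral},
\begin{equation}\label{eq:gradient}
	\frac{\partial B}{\partial a_i}=-\frac14\,E_a\sum_{j=1}^m z_{ij},
	\qquad z_{ij}=\tanh\frac{\tau_j-a_i}{2}.
\end{equation}

Suppose the $a_i$ are not all equal. Between two consecutive distinct values of the $a_i$, the continuous function $x\mapsto\sum_i\coth\{(a_i-x)/2\}$ runs from $-\infty$ to $+\infty$. So there is an $x$, different from all $a_i$, such that the vector $\xi$ with entries
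\[
	\xi_i=\coth\frac{a_i-x}{2}\qquad\mbox{satisfies}\qquad\sum_{i=1}^p\xi_i=0.
\]
We claim that
\begin{equation}\label{eq:direction}
	\xi^\top\nabla b(a)=\frac p4,
	\qquad
	\xi^\top\nabla B(a)>\frac{m(p-m-1)}{4}.
\end{equation}
Both parts rest on the addition formula
\begin{equation}\label{eq:addition}
	\coth(u-v)\,(\tanh u-\tanh v)=1-\tanh u\,\tanh v,\qquad u\ne v.
\end{equation}

Put $h=\tanh\{(x-x_0)/2\}$. By (\ref{eq:addition}), $\xi_i(h_i-h)=1-h_ih$. Summing over $i$ and using $\sum_i\xi_i=\sum_ih_i=0$ gives $\sum_i\xi_ih_i=p$. This is the first part of (\ref{eq:direction}).

Now put $y_j=\tanh\{(\tau_j-x)/2\}$. By (\ref{eq:addition}), $\xi_i(y_j-z_{ij})=1-y_jz_{ij}$. We sum over $i$ and $j$ and use $\sum_i\xi_i=0$ and (\ref{eq:gradient}) to obtain
\begin{equation}\label{eq:xiB}
	4\,\xi^\top\nabla B(a)=pm-E_a\sum_{i,j}y_jz_{ij}.
\end{equation}
The function $w_a$ vanishes on the boundary of $\{\tau_1>\cdots>\tau_m\}$, and it decays together with its gradient as in (\ref{eq:decay}). By the divergence theorem, $\sum_j\partial(y_jw_a)/\partial\tau_j$ integrates to zero over this set. We have
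\[
	\frac{\partial y_j}{\partial\tau_j}=\frac{1-y_j^2}{2},
	\qquad
	\frac{\partial\log w_a}{\partial\tau_j}=-\frac14\sum_{i=1}^pz_{ij}+\frac12\sum_{l\ne j}\coth\frac{\tau_j-\tau_l}{2}.
\]
Also $(y_j-y_l)\coth\{(\tau_j-\tau_l)/2\}=1-y_jy_l$, again by (\ref{eq:addition}). It follows that
\begin{align*}
	E_a\sum_{i,j}y_jz_{ij}
	&=E_a\Big\{2\sum_j(1-y_j^2)+2\sum_{j<l}(1-y_jy_l)\Big\}\\
	&=m(m+1)-E_a\Big\{\sum_jy_j^2+\Big(\sum_jy_j\Big)^2\Big\}\ <\ m(m+1).
\end{align*}
Together with (\ref{eq:xiB}), this proves the second part of (\ref{eq:direction}).

Assume now that $B-Nb$ is negative at some $a'$, where we may take $\sum_ia_i'=0$. The set
\[
	K=\Big\{a\in\R^p\ \Big|\ \sum\nolimits_ia_i=0,\ b(a)\le b(a')\Big\}
\]
is compact, because $2b(a)\ge\log\cosh\{(\max_ia_i-\min_ia_i)/4\}$. Let $a$ minimize $B-Nb$ on $K$. The minimum is negative and $B(0)=b(0)=0$, so the $a_i$ are not all equal. By (\ref{eq:direction}), both $b$ and $B-Nb$ have a strictly positive derivative at $a$ in the direction $\xi$. For small $\varepsilon>0$, the point $a-\varepsilon\xi$ therefore lies in $K$ and gives a smaller value of $B-Nb$. This contradiction proves the lower bound.

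It remains to show that the constants cannot be improved. First let $a=(t,0,\ldots,0)$ with $t\to\infty$. Then $b(a)\le t/4$. Since $[\cosh\{(\tau_j-t)/2\}]^{-1/2}\le\sqrt2\,e^{(\tau_j-t)/4}$ and $(p-2)/4>(m-1)/2$, we have $J(a)=O(e^{-mt/4})$. Hence $B(a)/b(a)\to m$.

Next let $a=tv$ with $\sum_iv_i=0$, $|v|=1$ and $t\to0$. Then $b(a)=t^2/16+o(t^2)$. The density (\ref{eq:density}) is smooth and positive on a compact manifold, so $B(a)=\mathcal{I}t^2/8+o(t^2)$, where $\mathcal{I}$ is the variance of the score at $t=0$. This score is $(p/2)\sum_iv_i\Pi_{ii}$, where $\Pi$ is the projection onto a uniform $m$-dimensional subspace. The $\Pi_{ii}$ are exchangeable and sum to $m$. Each has a beta distribution with parameters $m/2$ and $(p-m)/2$, and thus variance $2m(p-m)/\{p^2(p+2)\}$. The variance of $\sum_iv_i\Pi_{ii}$ is $p/(p-1)$ times this number. Consequently
\[
	\frac{B(a)}{b(a)}\ \to\ 2\,\mathcal{I}=\frac{mp(p-m)}{(p-1)(p+2)}\ <\ \frac{m(p-m)}{p}\ <\ N+\frac12 .\qedhere
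\]
\end{proof}

For Theorem~\ref{th:transfer} we need to compare the divergences with the Frobenius norm.

\begin{lemma}\label{lem:compare}
Let $\theta=1/(2\kappa^2)$. There are $c_1,c_2>0$, depending on $\kappa$ only, such that for all $V,W\in\Ss_\kappa$:
\begin{enumerate}
\item[(i)] $B(V,W)\ge c_1m\|V-W\|^2$;
\item[(ii)] $\log\int f_V^{1+\theta}f_W^{-\theta}\le c_2m\|V-W\|^2$;
\item[(iii)] the Kullback--Leibler divergence of $N_p(0,V)$ from $N_p(0,W)$ is at most $c_2\|V-W\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The eigenvalues of $V$ and $W$ lie in $[1/\kappa,\kappa]$, so $|a_i|\le2\log\kappa$. The minimizer $x_0$ in (\ref{eq:b}) lies between the smallest and the largest $a_i$, so $|a_i-x_0|\le4\log\kappa$. On this range, $\frac12\log\cosh(u/2)\ge c(e^u-1)^2$ for some $c=c(\kappa)>0$. With $Q=e^{-x_0}W-V$ we get
\[
	b(V,W)\ \ge\ c\,\|V^{-1/2}QV^{-1/2}\|^2\ \ge\ c\,\kappa^{-2}\|Q\|^2 .
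\]
Taking traces shows $p\,|e^{-x_0}-1|\le\sqrt p\,\|Q\|$. Since $\|W\|\le\kappa\sqrt p$, it follows that $\|V-W\|\le(1+\kappa)\|Q\|$. Now (i) follows from Theorem~\ref{th:info} and $N\ge m(p-1)/(2p)\ge m/3$.

By data processing, the left-hand side of (ii) is at most its value for $m$ normal vectors, which is
\[
	\frac m2\sum_{i=1}^p\big\{\theta a_i-\log(1+\theta-\theta e^{-a_i})\big\}.
\]
Here $1+\theta-\theta e^{-a_i}\ge1/2$. The divergence in (iii) equals $\frac12\sum_i(e^{-a_i}-1+a_i)$. In both sums, the summand is a smooth function of $a_i\in[-2\log\kappa,2\log\kappa]$ that vanishes at zero together with its derivative. Both sums are therefore at most a constant, depending on $\kappa$, times $\sum_i(e^{a_i}-1)^2\le\kappa^2\|V-W\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:transfer}]
The argument uses the link between testing, metric entropy and risk developed by \citet{LeCam1973}, \citet{Birge1983} and \citet{YangBarron1999}. The existence of $T$ limits the local entropy of $\Vv$, and Lemma~\ref{lem:compare}(i) provides the tests.

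If $q(r)>1/4$ for all $r$, then (\ref{eq:tail}) is trivial. Otherwise let $\varepsilon=\inf\{r\ge0\mid q(r)\le1/4\}$. Each function $r\mapsto P_V(\|T-V\|>r)$ is right-continuous, so $q(\varepsilon)\le1/4$.

Call a subset of $\Vv$ separated if its pairwise distances exceed $2\varepsilon$. Consider a separated set of $M$ points, all within distance $\rho$ of some $V_*\in\Vv$. From $k$ normal observations, $T$ identifies each of these points with probability at least $3/4$. By Lemma~\ref{lem:compare}(iii), the mutual information under the uniform prior is at most $c_2k\rho^2$. Fano's inequality gives $\frac34\log M\le\log2+c_2k\rho^2$, and hence
\begin{equation}\label{eq:count}
	M\le3\exp(2c_2k\rho^2).
\end{equation}
Since $\Vv$ is bounded, there is a finite maximal separated set $\Ww\subset\Vv$. Let $\hat V$ maximize $f_W(L)$ over $W\in\Ww$, with ties broken in a fixed order.

Fix $V\in\Vv$. By maximality there is $V_*\in\Ww$ with $\|V-V_*\|\le2\varepsilon$. For $W\in\Ww$ let $\Delta_W=\|W-V_*\|$ and $A_W=\{f_W\ge f_{V_*}\}$. By Markov's inequality and Lemma~\ref{lem:compare}(i),
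\[
	G_{V_*}(A_W)\le e^{-B(V_*,W)}\le\exp(-c_1m\Delta_W^2).
\]
H\"older's inequality and Lemma~\ref{lem:compare}(ii) then give, with $c_3=c_1\theta/\{2(1+\theta)\}$,
\begin{equation}\label{eq:holder}
	G_V(A_W)\le\Big(\int f_V^{1+\theta}f_{V_*}^{-\theta}\Big)^{\frac1{1+\theta}}G_{V_*}(A_W)^{\frac{\theta}{1+\theta}}
	\le\exp(4c_2m\varepsilon^2-2c_3m\Delta_W^2).
\end{equation}
Choose $C_0\ge2$ with $c_3C_0^2\ge4c_2$, and put $C=\max(C_0+2,\,24c_2/c_3)$. As $\min(n-1,p)\le4m$, the assumption on $k$ implies $c_3m\ge6c_2k$.

For $r<\varepsilon$ we have $q(r)>1/4$, and (\ref{eq:tail}) is trivial. Let $r\ge\varepsilon$, and let $W\in\Ww$ satisfy $\Delta_W>C_0r$. By (\ref{eq:holder}),
\[
	G_V(A_W)\le\exp(-c_3m\Delta_W^2)\le\exp(-6c_2k\Delta_W^2).
\]
Since $\Delta_W>2r$, the event $\{\|T-W\|\le r\}$ defines a test between $V_*$ and $W$, based on $k$ normal observations, whose error probabilities sum to at most $2q(r)$. For any test, this sum is at least $e^{-\mathrm{KL}}/2$, where $\mathrm{KL}$ is the Kullback--Leibler divergence between the two hypotheses \citep[Lemma~2.6]{Tsybakov2009}. Thus $\exp(-c_2k\Delta_W^2)\le4q(r)$, and
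\[
	G_V(A_W)\le16\,q(r)^2\exp(-4c_2k\Delta_W^2).
\]
By (\ref{eq:count}),
\[
	\sum_{W\in\Ww}\exp(-4c_2k\Delta_W^2)
	=\int_0^\infty\#\{W\mid 4c_2k\Delta_W^2\le t\}\,e^{-t}\,dt
	\le\int_0^\infty3e^{-t/2}\,dt=6 .
\]
If $\|\hat V-V\|>Cr$, then $A_W$ occurs for some $W$ with $\Delta_W>C_0r$, namely for $W=\hat V$. Since $L$ has distribution $G_V$ under every $F\in\Ee_{n,p}(V)$, a union bound proves (\ref{eq:tail}).

If $T$ has maximal risk $R$, then $q(r)\le R/r^2$. Integrating (\ref{eq:tail}) gives
\[
	E_F\|\hat V-V\|^2\le C^2\int_0^\infty\min(1,96R^2/t^2)\,dt=2\sqrt{96}\,C^2R\le20\,C^2R .
\]
This proves the second inequality in (\ref{eq:minimax}).

For the first inequality, let the first $\min(n,p)$ observations be independent $N_p(0,V)$. If $n>p$, let the remaining ones be, conditionally on these, independent $N_p(0,\sum_{i\le p}X^{(i)}X^{(i)\top})$. This sample is jointly elliptical with shape $V$ and has a Lebesgue density, so its distribution belongs to $\Ee_{n,p}(V)$. The first $\min(n,p)$ observations are sufficient for $V$. Hence no estimator has maximal risk below $R^{\mathrm{iid}}_{\min(n,p)}(\Vv)$.
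\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:oracle}]
We combine the argument of \citet{BarronCover1991} and \citet{Li1999} with Theorem~\ref{th:info}. Let
\[
	U_W=\pi(W)\,e^{B(V,W)}\sqrt{f_W(L)/f_V(L)},
\]
so that $E_FU_W=\pi(W)$. For every $W\in\Ww$, the definition of $\hat V$ gives
\[
	B(V,\hat V)=\log U_{\hat V}+\frac12\log\frac{f_V(L)}{\pi(\hat V)^2f_{\hat V}(L)}
	\le\log\sum_{W'\in\Ww}U_{W'}+\frac12\log\frac{f_V(L)}{\pi(W)^2f_W(L)} .
\]
By Jensen's inequality, the first term on the right has non-positive expectation. By data processing, $E_F\log\{f_V(L)/f_W(L)\}\le m\,d(V,W)$. With Theorem~\ref{th:info} we obtain
\begin{equation}\label{eq:resolv}
	N\,E_F\,b(V,\hat V)\le\frac m2\,d(V,W)+\log\frac1{\pi(W)},
\end{equation}
which is (\ref{eq:oracle}).

For (\ref{eq:linear}), consider in each of the $M$ spaces the matrices with eigenvalues in $[1/\kappa,1]$. Choose among them a maximal subset whose pairwise distances in operator norm exceed $1/(\kappa p)$. By comparison of volumes, it has at most $(1+2\kappa p)^D\le(3\kappa p)^D$ elements. Let $\Ww$ be the union of these subsets, or the set of their inverses if the model concerns $V^{-1}$, and let $\pi$ be uniform. After rescaling $V$, there is $W\in\Ww$ such that all eigenvalues of $W^{-1}V$, or all their reciprocals, are within $1/p$ of one. In both cases the eigenvalues $\lambda_i$ of $W^{-1}V$ satisfy $|\lambda_i-1|\le1/(p-1)\le1/2$. Therefore
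\[
	d(V,W)\le\frac12\sum_{i=1}^p(\lambda_i-1-\log\lambda_i)\le\frac12\sum_{i=1}^p(\lambda_i-1)^2\le\frac{p}{2(p-1)^2}\le\frac2m ,
\]
and (\ref{eq:linear}) follows from (\ref{eq:resolv}).
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem[Anker(1987)]{Anker1987}
J.-P. Anker. La forme exacte de l'estimation fondamentale de Harish-Chandra. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 305:371--374, 1987.

\bibitem[Auderset et~al.(2008)]{AMR2008}
C.~Auderset, C.~Mazza, and E.~Ruh. Grassmannian estimation. arXiv:0809.3697, 2008.

\bibitem[Barron and Cover(1991)]{BarronCover1991}
A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory}, 37:1034--1054, 1991.

\bibitem[Birg\'e(1983)]{Birge1983}
L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 65:181--237, 1983.

\bibitem[Cai et~al.(2010)]{CZZ2010}
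T.~T. Cai, C.-H. Zhang, and H.~H. Zhou. Optimal rates of convergence for covariance matrix estimation. \emph{Ann. Statist.}, 38:2118--2144, 2010.

\bibitem[Chen et~al.(2013)]{ChenXuWu2013}
X.~Chen, M.~Xu, and W.~B. Wu. Covariance and precision matrix estimation for high-dimensional time series. \emph{Ann. Statist.}, 41:2994--3021, 2013.

\bibitem[Chikuse(1990)]{Chikuse1990}
Y.~Chikuse. The matrix angular central Gaussian distribution. \emph{J. Multivariate Anal.}, 33:265--274, 1990.

\bibitem[D\"urre et~al.(2016)]{DTV2016}
A.~D\"urre, D.~E. Tyler, and D.~Vogel. On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. \emph{Statist. Probab. Lett.}, 111:80--85, 2016.

\bibitem[Herz(1955)]{Herz1955}
C.~S. Herz. Bessel functions of matrix argument. \emph{Ann. of Math.}, 61:474--523, 1955.

\bibitem[Hoff(2016)]{Hoff2016}
P.~D. Hoff. Limitations on detecting row covariance in the presence of column covariance. \emph{J. Multivariate Anal.}, 152:249--258, 2016.

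\bibitem[Hornstein et~al.(2019)]{Hornstein2019}
M.~Hornstein, R.~Fan, K.~Shedden, and S.~Zhou. Joint mean and covariance estimation with unreplicated matrix-variate data. \emph{J. Amer. Statist. Assoc.}, 114:682--696, 2019.

\bibitem[Johansson(1998)]{Johansson1998}
K.~Johansson. On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.}, 91:151--204, 1998.

\bibitem[Le~Cam(1973)]{LeCam1973}
L.~Le~Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1:38--53, 1973.

\bibitem[Li(1999)]{Li1999}
J.~Q. Li. \emph{Estimation of Mixture Models}. PhD thesis, Yale University, 1999.

\bibitem[Muirhead(1982)]{Muirhead1982}
R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, New York, 1982.

\bibitem[Shu and Nan(2019)]{ShuNan2019}
H.~Shu and B.~Nan. Estimation of large covariance and precision matrices from temporally dependent observations. \emph{Ann. Statist.}, 47:1321--1350, 2019.

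\bibitem[Tsybakov(2009)]{Tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, New York, 2009.

\bibitem[Tyler(1987)]{Tyler1987}
D.~E. Tyler. Statistical analysis for the angular central Gaussian distribution on the sphere. \emph{Biometrika}, 74:579--589, 1987.

\bibitem[Tyler(2010)]{Tyler2010}
D.~E. Tyler. A note on multivariate location and scatter statistics for sparse data sets. \emph{Statist. Probab. Lett.}, 80:1409--1413, 2010.

\bibitem[Yang and Barron(1999)]{YangBarron1999}
Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27:1564--1599, 1999.

\bibitem[Zhou(2014)]{Zhou2014}
S.~Zhou. Gemini: Graph estimation with matrix variate normal instances. \emph{Ann. Statist.}, 42:532--562, 2014.

\end{thebibliography}
}

\end{document}
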